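# Uniform convergence of kernel depth regions for Gaussian data in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean embeddings serve as depth measures in the construction of prediction regions for functional data. The embeddings form a Donsker class, but calibration uses their level sets, whose behavior in infinite dimensions is less well understood. We determine this behavior for Gaussian data with covariance eigenvalues $\lambda_j>0$, a Gaussian kernel of fixed bandwidth, and depth thresholds bounded away from zero. No margin condition is assumed.

If $\lambda_j\asymp j^{-a}$, the empirical content of all kernel depth regions converges uniformly at the exact rate $n^{-a/(a+2)}$ for $1<a<2$, and $n^{-1/2}(\log n)^{3/4}$ for $a=2$. Small translations of the oracle region already attain these rates. If the embeddings are constrained only in Hilbert norm, the rate for $1<a\le2$ becomes $n^{-a/(a+2)}\exp(\Theta(\sqrt{\log n}))$. For a general spectrum, each of these classes is Donsker exactly when $\sum_j(\lambda_j/j)^{1/3}<\infty$. The same condition decides whether every consistent estimate of the depth can be calibrated at the root-$n$ rate without splitting the sample.

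## 1 Introduction

Depth measures order observations that have no natural order, and their level sets give tolerance regions [2]. For functional data, the kernel mean embedding is a convenient choice. It coincides with the $h$-depth and can be estimated at a dimension-free rate [3]. Matabuena, Ghosal, Mozharovskyi, Madrid Padilla and Onnela [1] combine its conditional version with conformal inference to obtain prediction regions in separable Hilbert spaces.

Their procedure estimates the depth, then the distribution function of the depth values, and finally a threshold, on separate parts of the sample. To obtain a Gaussian limit for the distribution function, Section 2.5 of [1] appeals to empirical processes indexed by estimated functions [4] and assumes a Donsker property. The authors warn that this property may fail for infinite-dimensional responses. They do not determine when it fails, or by how much.

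The unit ball of a separable reproducing kernel Hilbert space (RKHS) with bounded kernel is always Donsker [5], and extensions are given in [6, 7]. These results concern the depth functions. The distribution function of the depth instead averages *indicators of level sets*. Wang et al. [8] prove a Donsker theorem for metric balls under a Vapnik–Chervonenkis assumption, which fails in infinite-dimensional Hilbert spaces. Molchanov and Nagy [9] study translates of a convex body in $\mathbb R^d$. Kernel depth regions need not be convex or connected, and we are not aware of earlier sharp results for them.

Our approach separates large and small scales as in Giné and Zinn [10], using local Rademacher averages [11] at the small scales. The series $\sum_j(\lambda_j/j)^{1/3}$ and the exponent $3/4$ come from the mechanism of Talagrand's ellipsoid theorem [12], which also explains the matching bound of Leighton and Shor [13]. The main work here is to pass from ellipsoids to the nonlinear classes generated by a kernel.

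### 1.1 Motivating example: Brownian noise

The Wasserstein kernel in [1] is a Gaussian kernel on quantile functions in $L^2[0,1]$. A basic Gaussian model for fluctuations in this space is the Brownian bridge, with $\lambda_j=(\pi j)^{-2}$. This spectrum turns out to be critical. The depth regions are not Donsker, and their uniform deviation exceeds $n^{-1/2}$ by the factor $(\log n)^{3/4}$. If the weights of the embedding are constrained only through the RKHS norm, the excess is larger than every power of $\log n$.

### 1.2 Notation and problem definition

Let $\mathcal Y$ be an infinite-dimensional separable Hilbert space with norm $|\cdot|$. Let $k(y,z)=e^{-|y-z|^2/2}$, with RKHS $\mathcal H$. Other fixed bandwidths follow by rescaling.

**Assumption 1.** The observations $Y_1,\dots,Y_n$ are independent with a Gaussian law $P$ whose covariance $\Sigma$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

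This is the homoscedastic model of [1] at a fixed value of the predictor. For a finite signed measure $Q$, write $D_Q(y)=\int k(y,z)\,Q(dz)$. Fix $\alpha\in(0,1)$, and let $C^\alpha=\{D_P\ge q_\alpha\}$ be the oracle region, with $P(C^\alpha)=1-\alpha$. For fixed $\varepsilon>0$ and $0<\tau<q_\alpha$, define

$$
\begin{aligned}
\mathcal C_{\rm tr}&=\{C^\alpha+c:\ |c|\le\varepsilon\},\\
\mathcal C_{\rm mix}&=\{\{D_Q\ge t\}:\ |Q|(\mathcal Y)\le1,\ t\ge\tau\},\\
\mathcal C_{\rm rkhs}&=\{\{f\ge t\}:\ \|f\|_{\mathcal H}\le1,\ t\ge\tau\}.
\end{aligned}
$$

These classes are nested in the order shown. The second contains the regions of every probability measure at thresholds $t\ge\tau$. An estimated conditional embedding $\sum_i\beta_i(x)k(\cdot,Y_i)$ has its regions in the second class if $\sum_i|\beta_i(x)|\le1$, and in the third if its norm is at most one. The bound one can be replaced by any constant by changing $\tau$.

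With $P_n$ the empirical measure, our object is

$$\Delta_n(\mathcal C)=\mathbb E\sup_{R\in\mathcal C}|P_n(R)-P(R)|.$$

Unless stated otherwise, constants $c,C$ may depend on $P,\alpha,\varepsilon,\tau$, but not on $n$.

### 1.3 Summary of contributions

Under Assumption 1 we prove the following.

1. A margin inequality holds uniformly over the RKHS unit ball and over thresholds $t\ge\tau$ (Proposition 1).
2. For $\lambda_j\asymp j^{-a}$ with $1<a\le2$, arbitrary mixtures cost only a constant factor over translations, whereas the RKHS ball costs a factor $\exp(\Theta(\sqrt{\log n}))$ (Theorem 2).
3. For an arbitrary spectrum, one series decides the Donsker property of all three classes (Theorem 3).
4. The same series decides whether consistency of the depth suffices for root-$n$ calibration without splitting (Corollary 4).

## 2 Empirical processes indexed by kernel depth regions

### 2.1 A uniform margin property

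Level-set theory usually excludes critical levels by assumption. Here this is unnecessary: wherever a function in the unit ball of $\mathcal H$ is bounded away from zero and positive, it is strictly concave in most directions.

**Proposition 1** (Uniform margin). *Under Assumption 1, for all $\|f\|_{\mathcal H}\le1$, $t\ge\tau$ and $s>0$,*

$$\mathbb P(|f(Y)-t|\le s)\le Cs.$$

*Proof.* See Appendix A.

### 2.2 Rates of uniform convergence

**Theorem 2** (Sharp rates). *Suppose that Assumption 1 holds and $\lambda_j\asymp j^{-a}$ with $1<a\le2$. For all sufficiently large $n$,*

$$
\Delta_n(\mathcal C_{\rm tr})\asymp\Delta_n(\mathcal C_{\rm mix})\asymp
\begin{cases}n^{-a/(a+2)},&1<a<2,\\ n^{-1/2}(\log n)^{3/4},&a=2,\end{cases}
$$

*and*

$$n^{-a/(a+2)}e^{c\sqrt{\log n}}\le\Delta_n(\mathcal C_{\rm rkhs})\le n^{-a/(a+2)}e^{C\sqrt{\log n}}.$$

*Proof.* See Appendices B and C.

**Remark.** The additional factor for $\mathcal C_{\rm rkhs}$ is produced by interactions of about $\sqrt{\log n}$ principal components. Counting them resembles counting factorizations of integers [14]. For a mixture, the interaction coefficients form matrices of bounded nuclear norm, and this removes the factor.

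### 2.3 The Donsker property

**Theorem 3** (Characterization). *Under Assumption 1, consider the condition*

$$\sum_{j\ge1}(\lambda_j/j)^{1/3}<\infty.\tag{S}$$

*If (S) holds, all three classes are $P$-Donsker. Otherwise none is, and $\sqrt n\sup_{R\in\mathcal C_{\rm tr}}|P_n(R)-P(R)|\to\infty$ in probability for every $\varepsilon>0$.*

*Proof.* See Appendices B and C.

**Remark.** For $\lambda_j\asymp j^{-2}(\log(j+1))^{-b}$, condition (S) means $b>3$. Since $\varepsilon$ is arbitrary, restricting the depth to a small $\mathcal H$-neighborhood of $D_P$ does not restore the Donsker property.

### 2.4 Calibration without data splitting

Let $\widehat D_n$ be an $\mathcal H$-valued statistic. Let $\widehat t$ be the $\lceil(1-\alpha)n\rceil$-th largest of $\widehat D_n(Y_1),\dots,\widehat D_n(Y_n)$, and set $\widehat C=\{\widehat D_n\ge\widehat t\}$.

**Corollary 4.** *Suppose that Assumption 1 holds.*

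*(i) If (S) holds and $\|\widehat D_n-D_P\|_{\mathcal H}\to0$ in probability, then*

$$\sqrt n\,\{P(\widehat C)-(1-\alpha)\}\Rightarrow N(0,\alpha(1-\alpha)).$$

*(ii) If (S) fails, there are data-dependent shifts $\widehat c_n\to0$ such that $\widehat D_n=D_P(\cdot-\widehat c_n)$ is consistent in $\mathcal H$, but $\sqrt n\,|P(\widehat C)-(1-\alpha)|\to\infty$ in probability.*

*Proof.* See Appendix D.

## 3 Discussion

For Gaussian responses, the Donsker hypothesis on kernel depth regions can be replaced by (S), and by no weaker condition. It fails already for Brownian noise, and Theorem 2 measures the failure.

The lower bounds concern uniformity over depth functions. They do not affect the marginal validity of split conformal prediction, and a particular estimator may behave better because it is stable. In particular, the shifts in Corollary 4(ii) depend on $P$ and serve only to show that consistency is insufficient. We have not treated shrinking bandwidths or non-Gaussian laws, nor identified the constant in $\exp(\Theta(\sqrt{\log n}))$.

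## Appendix A. Margin estimates

By translation invariance, we take $P$ centered and use coordinates in an eigenbasis of $\Sigma$. The functions

$$e_\nu(y)=e^{-|y|^2/2}y^\nu/\sqrt{\nu!},$$

indexed by finitely supported multi-indices, form an orthonormal basis of $\mathcal H$. The classes above have Suslin parameter sets and jointly measurable indicators, so all suprema are measurable after completion.

Choose $K$ such that $\lfloor K/2\rfloor\ge32/\tau^2$ and $\sigma_j:=3\sqrt{\lambda_j}\le1/4$ for $j>K$. Write $y=(y',y'')$ and $\nu=(\nu',\nu'')$, where the *head* consists of the first $K$ coordinates. Put $\gamma=1/(4\lambda_1)$. The following lemma implies Proposition 1.

**Lemma 5.** *For $\|f\|_{\mathcal H}\le1$, $t\ge\tau$ and $s>0$,*

$$\mathbb E\big[e^{\gamma|Y'|^2}\mathbf 1\{|f(Y)-t|\le s\}\mid Y''\big]\le Cs.$$

*Proof.* We may assume $s\le\tau/2$. For fixed $y''$, the function $f$ lies in the unit ball of the Gaussian RKHS on $\mathbb R^K$. Translating a point to the origin and expanding in the basis $e_\nu$ gives

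$$\nabla^2f(y')=-f(y')I+M(y'),\qquad\|M(y')\|_{\rm HS}^2\le2.$$

By the reproducing property, third derivatives in unit directions are bounded by $\sqrt{15}$.

Tile $\mathbb R^K$ by cubes of diameter $\tau/32$. Consider a cube containing a point where $|f-t|\le s$, so that $f\ge\tau/2$ there. Among $\lfloor K/2\rfloor$ disjoint coordinate planes, there is one on which $M$ has norm at most $\tau/4$ at that point. The Hessian restricted to this plane is therefore at most $-(\tau/8)I$ throughout the cube.

On each square slice parallel to this plane, take polar coordinates around the maximizer of $f$ on the slice. Along each ray, $\partial_rf\le-\tau r/8$. Hence the part of the slice where $|f-t|\le s$ has area at most $2\pi(8/\tau)(2s)$.

Each cube thus meets $\{|f-t|\le s\}$ in volume at most $Cs$. The density of $Y'$ times $e^{\gamma|y'|^2}$ is at most $Ce^{-\gamma|y'|^2}$, and summing over the cubes finishes the proof. ∎

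**Features and weights.** Let $\phi_\nu=2^{|\nu''|/2}e_\nu$, and add an index $*$ with $\phi_*=-1$. Then $\phi(y)\in\ell^2$ for every $y$. For $u\in\ell^2$, put $g_u=\langle u,\phi\rangle$. The regions in $\mathcal C_{\rm rkhs}$ are $R_\theta=\{g_\theta\ge0\}$, where $g_\theta=f-t$ and $\tau\le t\le2$. The parameter $\theta$ ranges over a bounded set $\Theta\subset\ell^2$.

Define $\beta\in(0,1)$ by $\beta^{-2}=1+\gamma/2$. The *letters* of $\nu$ are:

- its head $\nu'$, if nonzero, with weight $\beta^{|\nu'|}$;
- each pair $(j,r)$ with $j>K$ and $r=\nu_j\ge1$, with weight $\sigma_j^{\max(1,r/2)}\le4\sigma_j2^{-r}$.

Let $w_\nu$ be the product of the weights of the letters of $\nu$, and let $w_*=1$. Put $W=\operatorname{diag}(w)$ and $d(\theta,\theta')=|W(\theta-\theta')|$.

**Lemma 6.** *Let $\theta,\theta'\in\Theta$, $\delta>0$ and $G_\theta=\max(|g_\theta|,\delta)$. For every $u\in\ell^2$ and every index $\nu$,*

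$$\mathbb E\frac{g_u^2}{G_\theta^2}\le\frac{C|Wu|^2}{\delta},\qquad\mathbb E\frac{\phi_\nu^4}{G_\theta^4}\le\frac{Cw_\nu^4}{\delta^3},\qquad P(R_\theta\triangle R_{\theta'})\le Cd(\theta,\theta').$$

*Proof.* For $j>K$, the variable $\psi_r=(\sqrt2Y_j)^r/\sqrt{r!}$ satisfies $\|\psi_r\|_4\le\sigma_j^r$, because $(4r-1)!!\le16^r(r!)^2$. Since $\psi_0$ and $\psi_1$ are orthogonal,

$$\Big\|\sum_rc_r\psi_r\Big\|_2\le(c_0^2+\sigma_j^2c_1^2)^{1/2}+\Big(\sum_{r\ge2}\sigma_j^rc_r^2\Big)^{1/2}\Big(\sum_{r\ge2}\sigma_j^r\Big)^{1/2}.$$

The square of the right side is at most

$$(1+2\sigma_j^2)\Big(c_0^2+\sigma_j^2c_1^2+\sum_{r\ge2}\sigma_j^rc_r^2\Big).$$

Inequalities between positive quadratic forms tensorize, and $\prod_j(1+2\sigma_j^2)<\infty$. Using $e^{-|y''|^2/2}\le1$ and Fatou's lemma, we obtain

$$\mathbb E\Big(\sum_{\nu''}c_{\nu''}\phi_{\nu''}(Y'')\Big)^2\le C\sum_{\nu''}w_{\nu''}^2c_{\nu''}^2,\qquad\mathbb E\phi_{\nu''}(Y'')^4\le w_{\nu''}^4.$$

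For the head, $\sum_{\nu'}\beta^{-2|\nu'|}e_{\nu'}(y')^2=e^{\gamma|y'|^2/2}$. Cauchy–Schwarz in $\nu'$ and Lemma 5 now give

$$\mathbb E[g_u^2;|g_\theta|\le s]\le Cs|Wu|^2,\qquad\mathbb E[\phi_\nu^4;|g_\theta|\le s]\le Csw_\nu^4.$$

The index $*$ is covered by Proposition 1. Summing over the shells determined by $s=2^i\delta$, $i\ge0$, proves the first two claims. The third follows by taking $\delta=d(\theta,\theta')$ in

$$\mathbf 1_{R_\theta\triangle R_{\theta+u}}\le\mathbf 1\{|g_\theta|\le\delta\}+\min(1,g_u^2/G_\theta^2).\tag{1}$$

∎

For a family $v$ in $(0,1]$ with nonincreasing arrangement $(v_j)$, write

$$S(v)=\sum_j(v_j^2/j)^{1/3},$$

and let $S_p(v)$ be the sum of the first $p$ terms. Part (i) below is a form of the tensor stability of Lorentz sequence spaces; see [15].

**Lemma 7.** *(i) If (S) holds, then $S(w)<\infty$.*

*(ii) Suppose $\lambda_j\le Cj^{-a}$, and define the level $\ell(\nu)=(2/a)\log_2(1/w_\nu)$. There are at most $C2^x$ letters, and at most $C2^{x+C\sqrt x}$ multi-indices, of level at most $x$.*

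*Proof.* (i) Let $N_l$ count the members of $v$ in $(2^{-l-1},2^{-l}]$, and put $[N]=\sum_l(2^{-l}N_l)^{2/3}$. Then $S(v)\asymp[N]$. Indeed, $N_l$ consecutive terms $j^{-1/3}$ sum to at most $\frac32N_l^{2/3}$. Conversely, $N_l^{2/3}\le\sum_{j:v_j>2^{-l-1}}j^{-1/3}$, and we sum this over $l$ with weights $2^{-2l/3}$.

The functional $[\cdot]$ is subadditive, and it is submultiplicative under convolution. Take $v$ to be the family of letter weights. Then $[N]<\infty$, because the head contributes polynomially growing counts and the other weights are at most $4\sigma_j2^{-r}$.

Round each letter weight up to a power of two. At most $(N^{*q})_l/q!$ sets of $q$ letters have rounded product $2^{-l}$. Hence

$$S(w)\le C\sum_{q\ge0}[N]^q/(q!)^{2/3}<\infty.$$

(ii) The bound on letters follows by summing $C2^{x-2r/a}$ over $r\ge1$ and adding the polynomially many heads. Consequently, for $0<\eta\le1$,

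$$\sum_\nu2^{-(1+\eta)\ell(\nu)}\le\prod_{\text{letters}}\big(1+2^{-(1+\eta)\ell}\big)\le e^{C/\eta}.$$

Take $\eta=(1+x)^{-1/2}$. ∎

## Appendix B. Upper bounds

In the next two lemmas, $\Theta$ may be replaced by any subset. We use the standard symmetrization, contraction and Sudakov inequalities [16]. The $\epsilon_i$ are independent random signs.

**Lemma 8** (Nets). *Suppose that each $\theta\in\Theta$ is a sum $\sum_{l\ge0}\theta_l$, with $\theta_l\in\rho_lK_l$ and $\sum\rho_l^2\le C$. Suppose that the sets $K_l$ are symmetric and convex, with $d$-radius at most $C\omega_l$, where $\omega_l>0$ and $\sum\omega_l<\infty$. Suppose also that, for every $j\ge0$, the set $K_l$ is covered by $\exp(C2^{l+0.95j})$ balls of $d$-radius $C\omega_l2^{-\kappa j}$.*

*Then there are sets $T_m\subset\Theta$ with $\log|T_m|\le C2^m$ and*

$$d(\theta,T_m)\le C\sum_l\bar\rho_l\,\omega_l\,2^{-\kappa(m-l)_+},\qquad\bar\rho_l=\rho_l+2^{-l}.\tag{2}$$

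*Proof.* For $l\le m$, round $\bar\rho_l$ up to a power of two, which leaves $O(l+1)$ possibilities. Approximate $\theta_l$ using the rescaled cover with $j=m-l$. Replace the components with $l>m$ by zero. The logarithm of the number of approximants is $O(2^m)$. Moving each approximant to a nearly closest point of $\Theta$ changes only the constant in (2). ∎

Let $\pi_m\theta$ be a nearest point of $T_m$.

**Lemma 9** (Chaining). *Let $m_0\le N$, $p=2^N$ and $\delta\ge\sup_\theta d(\theta,T_N)$ with $\delta>0$. Let $\Lambda$ be a set of at most $Cp$ indices. Define*

$$\Gamma=\sup_\theta\sum_{m=m_0}^N2^{m/2}d(\theta,T_m)^{1/2},\qquad\Xi=\sup_{\theta_0}\mathbb E\sup_\theta\Big|\frac1n\sum_i\epsilon_i\frac{g_{\theta_{\Lambda^c}}(Y_i)}{G_{\theta_0}(Y_i)}\Big|.$$

*Then*

$$\mathbb E\sup_\theta\big|(P_n-P)(R_\theta)-(P_n-P)(R_{\pi_{m_0}\theta})\big|\le C\Big(\frac\Gamma{\sqrt n}+\delta+\frac pn+\Xi\Big).\tag{3}$$

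*Proof.* Apply Bernstein's inequality, Lemma 6 and a union bound. For $x\ge C$, outside an event of probability $Ce^{-x}$, all the increments indexed by pairs $(\theta,\theta')\in T_m\times T_{m-1}$, for all $m$, are at most

$$x\Big(\sqrt{2^md(\theta,\theta')/n}+2^m/n\Big).$$

The chain from $\pi_{m_0}\theta$ to $\pi_N\theta$ therefore contributes at most $C(\Gamma/\sqrt n+p/n)$.

It remains to bound $(P_n+P)(R_\theta\triangle R_{\pi_N\theta})$. The $P$-term is at most $C\delta$. Fix $\theta_0\in T_N$, and let $u$ range over the elements of $\Theta-\theta_0$ with $|Wu|\le\delta$. By symmetrization, contraction and Lemma 6,

$$\mathbb E\sup_uP_n\min(1,g_u^2/G_{\theta_0}^2)\le C\delta+C\,\mathbb E\sup_u\Big|\frac1n\sum_i\epsilon_i\frac{g_u(Y_i)}{G_{\theta_0}(Y_i)}\Big|.$$

In the last expectation, the coordinates outside $\Lambda$ contribute at most $2\Xi$. By Cauchy–Schwarz, those in $\Lambda$ contribute at most

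$$\frac\delta{\sqrt n}\Big(\sum_{\nu\in\Lambda}w_\nu^{-2}\,\mathbb E\frac{\phi_\nu^2}{G_{\theta_0}^2}\Big)^{1/2}\le C\sqrt{p\delta/n}\le C(\delta+p/n).$$

The first term of (1) has mean at most $C\delta$.

Finally, a supremum $Z$ of sums of independent $[0,1]$-valued variables is self-bounding, so $\log\mathbb Ee^Z\le(e-1)\mathbb EZ$ [17, Theorem 6.12]. Apply this to both terms of (1), summed over the sample. Taking the maximum over $\theta_0\in T_N$ then adds only $C\log|T_N|/n\le Cp/n$. ∎

### B.1 The RKHS ball

Arrange the weights as $w_1\ge w_2\ge\cdots$. Let $K_l$ be the Euclidean unit ball on the coordinates $[2^l,2^{l+1})$. The volume bound for covering numbers shows that Lemma 8 applies with $\omega_l=w_{2^l}$ and $\kappa=2$.

Let $\Lambda$ consist of the first $p$ coordinates, and require in addition that $\delta^2\ge p^{-1}\sum_{j>p}w_j^2$. Then

$$\Xi\le C(n\delta)^{-1/2}\Big(\sum_{j>p}w_j^2\Big)^{1/2}\le C(\delta+p/n).$$

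*Sufficiency in Theorem 3.* Put $x_l=2^l\omega_l$. Under (S), Lemma 7 gives $\sum x_l^{2/3}<\infty$. Inequality (2) becomes

$$d(\theta,T_m)\le C2^{-m}\sum_l\bar\rho_lx_l2^{-|m-l|}.$$

Thus we may take $\delta=o(1/p)$. By Hölder's inequality,

$$\Gamma\le C\Big(\sum_lx_l^{2/3}2^{-2(m_0-l)_+/3}\Big)^{3/4},$$

which tends to zero as $m_0\to\infty$, uniformly in $N$.

Choose $p\in[\eta\sqrt n,2\eta\sqrt n)$ and multiply (3) by $\sqrt n$. Let $n\to\infty$, and then let $\eta\to0$ and $m_0\to\infty$. The bound tends to zero. The finite-partition criterion for asymptotic tightness [18, Theorem 1.5.6] shows that $\mathcal C_{\rm rkhs}$ is Donsker, and hence so are its subclasses.

*Upper bound for $\mathcal C_{\rm rkhs}$ in Theorem 2.* Lemma 7(ii) gives $\omega_l\le C2^{-al/2+C\sqrt l}$. Hence $d(\theta,T_m)\le C2^{-am/2+C\sqrt m}$. Apply (3) with $m_0=0$, $p\asymp n^{2/(a+2)}$ and $\delta=Cp^{-a/2}e^{C\sqrt{\log p}}$. The finite set $T_0$ contributes $O(n^{-1/2})$, and the claim follows.

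### B.2 Mixtures

Now restrict $\Theta$ to the parameters of $\mathcal C_{\rm mix}$, and assume $\lambda_j\asymp j^{-a}$ with $1<a\le2$.

*Step 1: arranging the coefficients in matrices.* For each $\nu$, divide its letters into two groups, writing $\nu=\mu+\xi$ with $\ell(\mu)\ge\ell(\xi)$. Fix a division that minimizes $\ell(\mu)-\ell(\xi)$. Either $\mu$ has at most one letter, or $\ell(\mu)\le2\ell(\xi)$. Otherwise, moving the lowest-level letter of $\mu$ to $\xi$ would reduce the difference.

For $0\le i\le l$, let $B_{l,i}$ consist of those $\nu$ with $\lfloor\ell(\mu)\rfloor=l$ and $\lfloor\ell(\xi)\rfloor=i$. By the preceding dichotomy and Lemma 7(ii), the map $\nu\mapsto(\mu,\xi)$ embeds $B_{l,i}$ into the entries of a $d_1\times d_2$ matrix, where

$$d_1=\lceil C2^{l+C\sqrt i}\rceil\ \ge\ d_2=\lceil C2^{i+C\sqrt i}\rceil.$$

We add empty rows and columns if necessary. On this block, $w_\nu\le\bar w:=2^{-a(l+i)/2}$.

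Define the vector $U(z)$ by

$$U_\mu(z)=e^{-|z'|^2/2-|z''|^2/4}\,\frac{(z')^{\mu'}(z''/\sqrt2)^{\mu''}}{\sqrt{\mu!}},$$

and put $V(z)=U((0,z''))$. Both are unit vectors, and $V$ vanishes on indices with nonzero head. Let $U^\circ$ be $U$ with the entries of zero head set to zero. The coefficient of $\phi_{\mu+\xi}$ in $D_Q$ is the $(\mu,\xi)$ entry of

$$A=\int(U\otimes V+V\otimes U^\circ)\,dQ.$$

Let $\rho_l$ be the nuclear norm of the submatrix of $A$ formed by the rows with $\lfloor\ell(\mu)\rfloor=l$. Writing $U_{(l)},V_{(l)}$ for the corresponding restrictions,

$$\rho_l\le\int\big(|U_{(l)}|+|V_{(l)}|\big)\,d|Q|.$$

Minkowski's inequality gives $\sum_l\rho_l^2\le4$.

Let $K_l$ consist of the vectors on $\bigcup_iB_{l,i}$ whose restriction to each block extends to a $d_1\times d_2$ matrix of nuclear norm at most one. Then $\theta_l\in\rho_lK_l$, and $K_l$ has $d$-radius at most $C\omega_l$ with $\omega_l=2^{-al/2}$. The coordinate $*$ is included in $K_0$, which only changes constants.

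*Step 2: covering numbers.* At Euclidean accuracy $\eta\le1$, the nuclear unit ball has log covering number at most $d_1d_2\log(3/\eta)$, by volume. It is also at most $Cd_1/\eta^2$, by Sudakov's inequality, since a standard Gaussian matrix has expected operator norm at most $2\sqrt{d_1}$.

Given $j\ge0$, treat the blocks as follows:

- for $i\le0.9j$, use the first bound with $\eta=4^{-j}$;
- for $0.9j<i\le2j$, use the second bound with $\eta=2^{-j/4}$;
- for $i>2j$, approximate by zero.

The total log cardinality is at most $C2^{l+0.95j}$. The total error is at most

$$C\omega_l\big(4^{-j}+2^{-(0.45a+0.25)j}+2^{-aj}\big).$$

Thus Lemma 8 applies with $\kappa=a/2+0.15$. In particular, $d(\theta,T_m)\le C2^{-am/2}$.

Take $m_0=0$, $p=2^N\asymp n^{2/(a+2)}$ and $\delta=Cp^{-a/2}$, so that $n\delta\asymp p$. If $a<2$, then $\Gamma\le Cp^{(2-a)/4}$. If $a=2$, then $\kappa>1$, and (2) gives

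$$\Gamma\le C+C\sup_\theta\sum_{l\le N}\bar\rho_l^{1/2}\le CN^{3/4}.$$

*Step 3: the small scales.* Let $\Lambda$ contain $*$ and all blocks with $l\le N$ and $i\le0.9(N-l)$. Then $|\Lambda|\le Cp$.

For a block outside $\Lambda$, let $X$ be the random matrix with entry $\phi_\nu(Y)/G_{\theta_0}(Y)$ at the position of $\nu\in B_{l,i}$, and zero elsewhere. Lemma 6, together with Minkowski's inequality for the last bound, gives

$$\mathbb EXX^\top\preceq\frac{Cd_2\bar w^2}\delta I,\qquad\mathbb EX^\top X\preceq\frac{Cd_1\bar w^2}\delta I,\qquad\mathbb E\|X\|_{\rm HS}^4\le\frac{C(d_1d_2)^2\bar w^4}{\delta^3}.$$

Let $Z=\sum_{s\le n}\epsilon_sX_s$, with independent copies $X_s$. Expand the fourth moment and pair the signs, using $\operatorname{tr}(B^2)\le\|B\|_{\rm HS}^2$ for the crossing pair. This yields

$$\mathbb E\operatorname{tr}(ZZ^\top)^2\le n^2\operatorname{tr}(\mathbb EXX^\top)^2+2n^2\operatorname{tr}(\mathbb EX^\top X)^2+n\,\mathbb E\|X\|_{\rm HS}^4.$$

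By duality between the nuclear and operator norms, the contribution of the block to $\Xi$ is at most

$$\frac Cn\mathbb E\|Z\|_{\rm op}\le C\bar w\sqrt{\frac{d_1d_2}{n\delta}}\big(d_2^{-1/4}+(n\delta)^{-1/4}\big)\le Cp^{-1/2}2^{-b(l+i)+C\sqrt i}\big(2^{-i/4}+p^{-1/4}\big),$$

where $b=(a-1)/2\in(0,1/2]$.

The sum over blocks with $l>N$ is at most $Cp^{-1/2-b}$. The other blocks satisfy $0.9(N-l)<i\le l\le N$. For them,

$$p^{-1/4}\le2^{-i/4},\qquad2^{-b(l+i)}\le p^{-b}2^{i/18},$$

and each $i$ occurs for $O(i)$ values of $l$. Their sum is also at most $Cp^{-1/2-b}$.

Hence $\Xi\le Cp^{-a/2}$. Inserting these estimates in (3) proves the upper bounds for $\mathcal C_{\rm mix}$ and $\mathcal C_{\rm tr}$ in Theorem 2. ∎

## Appendix C. Lower bounds

For a finite set $T\subset\mathbb R^n$, let $b(T)=\mathbb E\max_{t\in T}\sum_i\epsilon_it_i$. Talagrand's inequality for Bernoulli processes [12, Chapter 5] states that

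$$\gamma_2(T,|\cdot|)\le C\Big(b(T)+\sqrt{b(T)\,\gamma_1(T,\|\cdot\|_\infty)}\Big),$$

where $\gamma_1,\gamma_2$ are the generic chaining functionals and $C$ is universal. If $T\subset\{0,1\}^n$, then $\gamma_1\le C\log(2|T|)$. It follows that

$$b(T)\ge c\inf_{(T_l)}\max_{t\in T}\sum_l2^{l/2}\operatorname{dist}(t,T_l)-C\log(2|T|),\tag{4}$$

where the infimum is over subsets $T_l\subset T$ with $|T_l|\le2^{2^l}$.

**Lemma 10.** *Let $v_1\ge v_2\ge\dots\ge0$ with $v_1>0$. Suppose that sets $R_u$, indexed by the finitely supported vectors in the unit ball of $\ell^2$, satisfy*

$$P(R_u\triangle R_{u'})\ge|u-u'|_v:=\Big(\sum_jv_j^2(u_j-u'_j)^2\Big)^{1/2}.$$

*For each integer $p\ge1$ there is a finite subfamily $\mathcal F$, independent of $n$, such that, with universal constants,*

$$\Delta_n(\mathcal F)\ge\frac{cS_p(v)^{3/4}-1}{\sqrt n}-\frac{Cp}n.$$

*Proof.* For $0\le l\le N=\lfloor\log_2p\rfloor$, put

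$$x_l=2^lv_{2^{l+1}-1},\qquad X=\sum_{l\le N}x_l^{2/3},\qquad\rho_l=x_l^{1/3}/\sqrt X.$$

Monotonicity gives $X\ge cS_p(v)$. Also $\sum\rho_l^2=1$ and $\sum(\rho_lx_l)^{1/2}=X^{3/4}$.

Take a maximal $1/4$-separated subset $V_l$ of the unit ball on the coordinates $[2^l,2^{l+1})$. Then $4^{2^l}\le|V_l|\le9^{2^l}$. Let $V=\sum_{l\le N}\rho_lV_l$ index $\mathcal F$, and put $\chi_u=(\mathbf 1_{R_u}(Y_i))_{i\le n}$.

A binomial variable $B$ satisfies $\mathbb Ee^{-B}\le e^{-\mathbb EB/2}$. By a union bound, with probability at least $1/2$,

$$|\chi_u-\chi_{u'}|^2\ge\tfrac n2|u-u'|_v-Cp\qquad\text{for all }u,u'\in V.$$

Consider any subsets $T_l\subset V$ with $|T_l|\le2^{2^l}$. We can choose $u\in V$ so that, for each $l$ with $x_l>0$, its $l$-th component differs from that of every element of $T_l$. Then $|u-u'|_v\ge\rho_lx_l2^{-l}/4$ for $u'\in T_l$. On the preceding event,

$$\sum_{l\le N}2^{l/2}\min_{u'\in T_l}|\chi_u-\chi_{u'}|\ge\sqrt{n/8}\,X^{3/4}-Cp.$$

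Apply (4) and take expectations, noting that $b\ge0$ always. The desymmetrization inequality $\mathbb E\,b(\{\chi_u\})\le2n\Delta_n(\mathcal F)+\sqrt n$ finishes the proof. ∎

**Lemma 11.** *Let $Z$ be a centered Gaussian element with eigenvalues $\lambda_j>0$, and write $Z=(Z_1,Z_2,Z^\circ)$. Fix $r>0$ and let $E=\{|Z^\circ|\le r/2\}$.*

*(i) If $h,h'$ are functions of $Z^\circ$ taking values in $[r^2/2,2r^2]$ on $E$, then*

$$\mathbb P\big(\{|Z|^2\le h\}\triangle\{|Z|^2\le h'\}\big)\ge c\,\mathbb E[|h-h'|;E].$$

*(ii) Let $J$ range over finitely many $q$-element subsets of $\{3,4,\dots\}$, and put $Z_J=\prod_{j\in J}Z_j$ and $\lambda_J=\prod_{j\in J}\lambda_j$. With $c$ independent of $q$,*

$$\mathbb E\Big[\Big|\sum_Ju_JZ_J\Big|;E\Big]\ge c\,4^{-q}\Big(\sum_Ju_J^2\lambda_J\Big)^{1/2}.$$

*Proof.* (i) Condition on $Z^\circ$. The density of $Z_1^2+Z_2^2$ is bounded below on $[r^2/4,2r^2]$.

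(ii) The event $E$ depends only on the absolute values of the coordinates. For a degree-$q$ polynomial in their signs, Bonami's inequality $\|\cdot\|_4\le3^{q/2}\|\cdot\|_2$ implies $\|\cdot\|_1\ge3^{-q}\|\cdot\|_2$. Conditioning on the absolute values and then applying Jensen's inequality bounds the left side below by

$$3^{-q}\Big(\sum_Ju_J^2\,\mathbb E[|Z_J|;E]^2\Big)^{1/2}.$$

Tilting by $|Z_J|$ changes $Z_j^2/\lambda_j$ from $\chi_1^2$ to $\chi_2^2$ for $j\in J$. Therefore

$$\mathbb E[|Z_J|;E]\ge(2/\pi)^{q/2}\sqrt{\lambda_J}\;\mathbb P\Big(\sum_j\lambda_j\chi^2_{2,j}\le r^2/4\Big).$$

The last probability is positive and does not depend on $J$. Finally, $\sqrt{2/\pi}/3>1/4$. ∎

### C.1 Translations

Gaussian integration gives

$$D_P(y)=\det(I+\Sigma)^{-1/2}\exp\big(-|(I+\Sigma)^{-1/2}y|^2/2\big).$$

The variable $Z=(I+\Sigma)^{-1/2}Y$ has eigenvalues $\lambda_j/(1+\lambda_j)\asymp\lambda_j$, and $C^\alpha$ becomes a ball $\{|Z|\le r\}$.

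Consider balls $\{|Z-z|\le r_z\}$, where $z_1=z_2=0$, $|z|\le\varepsilon'\le r/8$ and $|r_z-r|\le r/8$. They have the form in Lemma 11(i), with

$$h=r_z^2-|z|^2+2\langle z,Z^\circ\rangle.$$

The difference of two such functions is a linear form plus a constant. Since $E$ is symmetric, dropping the constant cannot increase $\mathbb E[|h-h'|;E]$. By Lemma 11(ii) with $q=1$, Lemma 10 applies with $v_j=c\varepsilon'\sqrt{\lambda_{j+2}}$.

Take $r_z=r$, and $\varepsilon'$ small enough that the balls belong to $\mathcal C_{\rm tr}$. If (S) fails, then $S_p(v)\to\infty$, so $\sqrt n\,\Delta_n(\mathcal C_{\rm tr})\to\infty$. By the Efron–Stein inequality, $\sqrt n\sup|P_n-P|$ has variance at most one. It therefore diverges in probability, which completes the proof of Theorem 3.

For Theorem 2, if $1<a<2$, then $S_p(v)\asymp p^{(2-a)/3}$, and we take $p=\lfloor\eta n^{2/(a+2)}\rfloor$ with $\eta$ small. If $a=2$, then $S_p(v)\asymp\log p$, and we take $p=\lfloor\sqrt n\rfloor$. This proves the lower bounds for $\mathcal C_{\rm tr}$ and $\mathcal C_{\rm mix}$.

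### C.2 The RKHS ball

Choose $r>0$ with $e^{-r^2}\ge\tau$. With $J$ as in Lemma 11 and $|u|\le1$, put

$$f_u(y)=e^{-r^2/2}e^{-|y|^2/2}\Big(1+\eta\sum_Ju_Jy_J\Big),\qquad R_u=\{f_u\ge e^{-r^2}\}.$$

We have $\|f_u\|_{\mathcal H}^2\le e^{-r^2}(1+\eta^2)$, and $|\sum_Ju_Jy_J|\le e^{r^2/8}$ on $E$. For a small $\eta$ depending only on $r$, the sets $R_u$ thus belong to $\mathcal C_{\rm rkhs}$. Lemma 11 applies with $Z=Y$ and $h=r^2+2\log(1+\eta\sum_Ju_Jy_J)$ on $E$, and gives

$$P(R_u\triangle R_{u'})\ge c\,4^{-q}\Big(\sum_J\lambda_J(u_J-u_J')^2\Big)^{1/2}.\tag{5}$$

We now choose the sets $J$. Let $M\ge2$ be an integer constant. For large $p$, put

$$q=\Big\lfloor\sqrt{\frac{\log_2p}{4M}}\Big\rfloor,\qquad L=\big\lceil\log_2(p/M^{q-1})\big\rceil\ge2Mq^2.$$

For $s<q$, choose an integer $l_s\in(sM,(s+1)M]$. Put $l_q=L-\sum_{s<q}l_s$, which exceeds $qM$. Form $J$ by choosing one element from each interval $[2^{l_s},2^{l_s+1})$, $s\le q$.

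This produces $M^{q-1}2^L\ge p$ distinct sets. Each satisfies $\sqrt{\lambda_J}\ge c_1^q2^{-aL/2}$, with $c_1$ independent of $M$. Fix $M$ so large that $c_1M^{a/2}/4\ge e$. By (5), Lemma 10 then applies with

$$v_1=\dots=v_p=c\,p^{-a/2}e^q$$

and all other weights zero. Since $S_p(v)\ge(pv_1)^{2/3}$, the choice $p=\lfloor n^{2/(a+2)}\rfloor$ gives

$$\Delta_n(\mathcal C_{\rm rkhs})\ge n^{-a/(a+2)}\big(ce^{q/2}-C\big).$$

As $q\asymp\sqrt{\log n}$, the proof of Theorem 2 is complete. ∎

## Appendix D. Proof of Corollary 4

(i) We have $\|D_P\|_{\mathcal H}<1$, and $D_P(Y)$ has a continuous distribution function that is strictly increasing near $q_\alpha$. Consistency in $\mathcal H$ implies uniform consistency, so $\widehat t\to q_\alpha$ in probability.

With probability tending to one, both $\widehat C$ and $\widehat C'=\{\widehat D_n\ge\widehat t+1/n\}$ belong to $\mathcal C_{\rm rkhs}$. By Lemma 6, both converge to $C^\alpha$ in the measure of the symmetric difference. Theorem 3 then shows that $P_n-P$ takes the value $(P_n-P)(C^\alpha)+o_p(n^{-1/2})$ on each of them.

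Moreover, $P_n(\widehat C')<1-\alpha\le P_n(\widehat C)$, and Proposition 1 gives $P(\widehat C\setminus\widehat C')=O_p(1/n)$. Hence

$$P(\widehat C)-(1-\alpha)=-(P_n-P)(C^\alpha)+o_p(n^{-1/2}),$$

and the central limit theorem applies.

(ii) In Section C.1, choose $r_z$ so that $B_z=\{|Z-z|\le r_z\}$ has probability $1-\alpha$. Comparing nested balls shows that $|r_z-r|\le|z|$, so the lower bound of that section applies.

For fixed $z$, let $\widehat C_z$ be the region calibrated from $D_P(\cdot-(I+\Sigma)^{1/2}z)$. Its content is a uniform order statistic. Bahadur's representation [19] gives

$$P(\widehat C_z)-(1-\alpha)=-(P_n-P)(B_z)+o_p(n^{-1/2}).$$

Suppose that (S) fails. By Lemma 10 and the variance bound in Section C.1, for every $m$ there is a finite set $V_m$ of centers of norm at most $1/m$ such that, for all large $n$,

$$\mathbb P\Big(\sqrt n\max_{z\in V_m}|P(\widehat C_z)-(1-\alpha)|\ge m\Big)\ge1-1/m.$$

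Let $m=m_n$ increase sufficiently slowly, let $\widehat z_n$ be a maximizer, and put $\widehat c_n=(I+\Sigma)^{1/2}\widehat z_n$. Consistency follows from $\|D_P(\cdot-c)-D_P\|_{\mathcal H}\le|c|$. ∎
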